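# Few Integer Variables Can Beat All Compact Linear Formulations of a 0/1 Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A 0/1 program with a $k$-row affine TU decomposition can be reformulated with only $k$ integer variables. These variables can be removed by enumerating their values, or replaced by their binary digits. We show that, in the worst case, nothing substantially better is possible. We consider bipartite $b$-matching with 0/1 variables and $k$ classes of nodes, where all nodes of a class must have the same load, at most $B$. The constraint matrix has entries $0,\pm1$, and $k$ aggregated integer variables suffice. For every $\gamma\in(0,1)$, all sufficiently large $k$ and all $B\ge k$, we construct an instance of size polynomial in $B$ with the following property. Every mixed-integer linear extended formulation of its integer hull with $m$ inequalities, $k_1$ binary variables and $k_2$ general integer variables satisfies
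$$(m+1)\,2^{k_1}B^{O(k_2)}\ge B^{(1-\gamma)k}.$$
This yields 0/1 polytopes that have no compact linear formulation, but have a compact mixed-integer formulation that Lenstra-type algorithms solve in polynomial time. It also shows that general integer variables can be stronger than binary ones by a logarithmic factor.

*Keywords:* mixed-integer reformulation, affine TU decomposition, extension complexity, $b$-matching, resource constraints

## 1. Introduction

The integer variables of a mixed-integer linear program (MIP) are its most expensive resource. Bader et al. [1] developed a method for saving them. A *$k$-row affine TU decomposition* of an integer matrix is a representation $A=\tilde A+UW$ by integer matrices, where $W$ has $k$ rows and $\binom{\tilde A}{W}$ is totally unimodular (TU). For integral $b$, it gives
$$\operatorname{conv}\{x\in\mathbb Z^n: Ax\le b\}=\operatorname{conv}\{x\in\mathbb R^n: Ax\le b,\ Wx\in\mathbb Z^k\}. \tag{1}$$
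Hupp et al. [2] applied this method to resource-constrained assignment problems. Their integer variables $z=Wx$ are differences of node loads, and they observed that such aggregated variables often shorten running times.

It has been unclear whether aggregated variables add expressive power for 0/1 problems. If each ranges over $\{0,\dots,B\}$, they can be replaced by about $k\log_2B$ binary variables. They can also be removed by disjunctive programming [3], which multiplies the size by $(B+1)^k$. Both constructions look wasteful, because Lenstra-type algorithms need only $k^{O(k)}$ times a polynomial in the input length [4, 5]. A polyhedral analogue of these algorithms would remove the integer variables at a cost of $f(k)$ times a polynomial.

Earlier work does not decide whether such an analogue exists. The parity polytope needs only one integer variable [1], but it also has a compact linear extended formulation. Hildebrand et al. [6] showed that one integer variable can create exponentially many facets, and noted that a compact extension might still exist. For matchings, cuts, tours, stable sets and knapsacks, the results in [7, 5, 8] show that few integer variables do *not* give compact formulations. Gajarský et al. [9] excluded extensions of size $f(k)n^{O(1)}$ for independent sets of cardinality $k$. That problem is W[1]-hard, so no efficiently constructible reformulation with $f(k)$ integer variables is expected for it.

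We answer the question within the model of [2]. Let $G=(I\cup J,E)$ be a bipartite graph with capacities $b_v\in\mathbb Z_+$, and let $J_1,\dots,J_k\subseteq J$ be disjoint *classes*. The *load* $x(\delta(v))$ of a node is the sum of the variables on its edges. The *equal-load $b$-matching problem* asks to optimize a linear function over the integer points of
$$\mathcal P=\Big\{x\in[0,1]^E:\ x(\delta(v))\le b_v\ \ \forall v,\quad x(\delta(v))=x(\delta(v'))\ \ \forall v,v'\in J_h,\ h=1,\dots,k\Big\}.$$
We write $\mathcal P_{\rm EL}=\operatorname{conv}(\mathcal P\cap\mathbb Z^E)$.

A *formulation of type $(m,k_1,k_2)$* of a polytope is a system of $m$ linear inequalities and any number of equations. It has $k_1$ binary variables, $k_2$ general integer variables and any number of continuous variables. The polytope must be the convex hull of an affine image of its solutions. The coefficients are arbitrary reals, and the formulation does not depend on the objective.

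Our main result, Theorem 3.1, bounds all three resources at once. For large $k$ and $B\ge k$, there are instances of $\mathcal P_{\rm EL}$ on which enumeration is optimal up to a factor $1-\gamma$ in the exponent. On the same instances, binary expansion uses nearly the fewest possible binary variables, and (1) uses the fewest possible integer variables up to a constant factor, unless the size grows to $B^{\Omega(k)}$. To our knowledge, these are the first 0/1 polytopes for which a compact MIP, solvable in polynomial time by Lenstra-type algorithms, is superpolynomially smaller than every linear formulation.

The proof borrows several ideas. We use Yannakakis' factorization theorem [10]. As in Rothvoß' bound for matchings [11], we study odd cuts and compare configurations with few and many crossing edges. Lemma 3.2 adapts the decompositions of Göös et al. [12] and Kothari et al. [13], and the term "spread" follows [14]. The last step is related to the discrepancy bound for integer halfspaces of Hatami et al. [15]. The step connecting these tools is Lemma 3.5: a small formulation must implicitly compute the sign of an integer inner product.

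Section 2 gives the reformulations, Section 3 proves the lower bound, and Section 4 states its consequences.

## 2. Reformulations of the Equal-Load $b$-Matching Problem

Let $m_0$ be the number of inequalities defining $\mathcal P$.

**Lemma 2.1.** *Suppose that $b_v\le B$ for all class nodes. The constraint matrix of $\mathcal P$ has a $k$-row affine TU decomposition, and $\mathcal P_{\rm EL}$ has formulations of types*
$$(m_0,\,0,\,k),\qquad \big(m_0,\,k\lceil\log_2(B+1)\rceil,\,0\big),\qquad \big((m_0+1)(B+1)^k,\,0,\,0\big).$$

*Proof.* Choose $v_h\in J_h$, and let $W$ consist of the degree rows of $v_1,\dots,v_k$. The resource constraints can be written as $\pm\big(x(\delta(v))-(Wx)_h\big)\le0$ for $v\in J_h$. Move the terms $(Wx)_h$ into $UW$. All rows of $\tilde A$ and $W$ are then signed unit rows or signed rows of a bipartite incidence matrix, so they form a TU matrix.

Equation (1) gives the first formulation. Writing each coordinate of $Wx$ in binary gives the second. Applying Balas' theorem [3] to the at most $(B+1)^k$ polytopes with fixed $Wx$ gives the third. □

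## 3. A Lower Bound for Mixed-Integer Linear Reformulations

**Theorem 3.1.** *There is an absolute constant $c_0$ such that, for every $\gamma\in(0,1)$, there are constants $k_0$ and $c_\gamma$ with the following property. For all integers $B\ge k\ge k_0$, there is an equal-load instance with at most $B^{c_\gamma}$ nodes, $k$ classes and capacity $B$ on all class nodes, such that every formulation of $\mathcal P_{\rm EL}$ of type $(m,k_1,k_2)$ satisfies*
$$(m+1)\,2^{k_1}B^{c_0k_2}\ge B^{(1-\gamma)k}.$$

The proof has three steps. We first select odd-cut inequalities whose validity depends on an odd integer $\Delta(t,z)$. Here $t$ describes the cut and $z$ is the vector of class loads. Next, we turn a small factorization of their slacks into a bounded matrix $\varphi$ of small rank with $\varphi(t,z)\Delta(t,z)\ge1/4$. Finally, we show that every such matrix has rank close to $B^k$.

Throughout, $[n]=\{1,\dots,n\}$, and $(x)_a=x(x-1)\cdots(x-a+1)$. We set
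$$\tau=\lceil 15000/\gamma\rceil,\quad D=\lfloor\gamma k/500\rfloor,\quad r=B^{52},\quad L=4B^{2\tau},\quad \ell=B^{13\tau},\quad M=B^{27\tau}.$$
The constant $k_0$ is taken large enough, in terms of $\gamma$, for the numerical estimates below. Since $B\ge k\ge k_0$, the number $B$ is then large as well. No attempt is made to optimize the exponents.

### 3.1. The Instances and Their Odd Cuts

We begin with abstract objects called *slots*. Each slot has one of the following kinds: a source of size $j\in[B]$, a sink of size $j\in[B]$, or a sink of class $h\in[k]$. A *bundle* is a set of slots of one of the following types.

- A *$j$-pair* consists of a source and a sink, both of size $j$.
- A *$j$-triple*, for $j<B$, consists of a source of size $j$, another source of size $1$, and a sink of size $j+1$.
- An *$(h,j)$-link* consists of a sink of class $h$ and a source of size $j$.
- A *single sink* or a *single source* consists of one slot of size $1$.

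A *packing* is a family of disjoint bundles. A *partition* of a set of slots is a packing whose union is that set.

A *label* is an integer vector $t=(t_0,t_1,\dots,t_k)$ with $|t_0|\le2B^{11}$ and $t_h\in[B^9]$ for $h\in[k]$. Its slot set $\Sigma_t$ is defined as follows. Start with the slots of $r$ disjoint pairs of every type and $r$ disjoint triples of every type. Add $2t_h$ sinks of class $h$ for each $h$, and change the number of sources of size $1$ by $2t_0-1$.

We number the slots of each kind consecutively. All $\Sigma_t$ are then subsets of a largest one, $\Sigma$, with $|\Sigma|\le B^{54}$. There are at most $N:=B^{162}$ bundles in $\Sigma$, and at most $N^D$ packings with fewer than $D$ bundles.

The graph has $M$ nodes for every slot of $\Sigma$, called its *tokens*. Source tokens lie in $I$ and sink tokens in $J$. A token of size $j$ has capacity $j$. The tokens of class $h$ form $J_h$ and have capacity $B$. We add one dummy node on each side, with capacity equal to its degree.

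Any two of these nodes on opposite sides are joined by $B$ internally disjoint paths of three edges. The inner nodes of the paths have capacity $1$. The resulting graph is simple and bipartite, and has at most $B^{55\tau}$ nodes.

Let $\mathcal F$ be the face of $\mathcal P_{\rm EL}$ on which all nodes except dummies and class tokens are saturated. At a vertex of $\mathcal F$, every path contains either its middle edge or its two outer edges. In the latter case, the path is *used*.

A label $t$ and a tuple $\omega\in[M]^{\Sigma_t}$ select one token from each slot of $\Sigma_t$. Let $\operatorname{cut}_{t,\omega}(x)$ be the number of used paths with exactly one selected end. This is a linear function of $x$.

If a vertex $x$ has class loads $z$, the total load of the selected sinks minus that of the selected sources equals
$$\Delta(t,z)=2\Big(\sum_{h=1}^kt_hz_h-t_0\Big)+1.$$
This number is odd, and $|\Delta(t,z)|\le B^{12}$. Paths with two selected ends contribute nothing to it. Hence
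$$1\le\operatorname{cut}_{t,\omega}(x)\le B^{55}\qquad\text{for all }x\in\mathcal F. \tag{2}$$

Let $S$ be the matrix with rows $(t,\omega)$, one column for each vertex $x$ of $\mathcal F$, and entries
$$S_{(t,\omega),x}=\operatorname{cut}_{t,\omega}(x)-\tfrac12.$$
Its *nonnegative rank* $\operatorname{rank}_+S$ is the least number of nonnegative rank-one matrices with sum $S$. We will bound this number from below.

### 3.2. Sampling from Random Tables

Means of functions on token tuples refer to the uniform distribution. A function $f\ge0$ on $[M]^{\Sigma'}$ is *spread* if
$$\mathbb E[f\mid\omega_X=v]\le L^{|X|}\,\mathbb Ef\qquad\text{for all }X\subseteq\Sigma',\ v\in[M]^X.$$
Sums of spread functions are spread. The following lemma shows that most of any function becomes spread once the tokens of a few bundles are fixed.

**Lemma 3.2.** *Let $\Sigma'\subseteq\Sigma$, let $\alpha:[M]^{\Sigma'}\to[0,1]$ have mean $\mu$, and let $d$ be an integer. There are functions $\alpha_T\ge0$ on $[M]^{\Sigma'}$, indexed by the packings $T$ in $\Sigma'$ with $|T|<d$, such that:*

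*a) For every $v\in[M]^{\cup T}$, the function $\alpha_T(v,\cdot)$ on the remaining slots is spread.*

*b) For every partition $Z$ of $\Sigma'$, the function $\alpha-\sum_{T\subseteq Z}\alpha_T$ is nonnegative and has mean at most $(2/\sqrt L)^d\sqrt\mu$.*

*Proof.* Put $\eta=2/\sqrt L<1$. We use induction on $d$. For $d\le0$ there are no functions to choose, and $\mu\le\eta^d\sqrt\mu$.

Let $d>0$ and $\alpha^1=\alpha$. As long as $\alpha^i$ is not spread, choose a violating pair $(X_i,v_i)$ and set
$$f_i=\alpha^i\cdot\mathbf 1[\omega_{X_i}=v_i],\qquad \alpha^{i+1}=\alpha^i-f_i.$$
The support shrinks, so the process ends. Its final function is $\alpha_\emptyset$. Write $\mu_i=\mathbb E\alpha^i$ and $m_i=\mathbb Ef_i=\mu_i-\mu_{i+1}$. We have $X_i\ne\emptyset$ and
$$m_i>(L/M)^{|X_i|}\mu_i. \tag{3}$$

Consider every packing $T$ that covers $X_i$ and whose bundles all meet $X_i$. It satisfies $|T|\le|X_i|$. For each $v\in[M]^{\cup T}$, apply the induction hypothesis to $f_i(v,\cdot)$ with parameter $d-|X_i|$. Multiply the resulting function with index $T'$ by $\mathbf 1[\omega_{\cup T}=v]$, and add it to $\alpha_{T\cup T'}$. This gives a).

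For each $i$, a partition $Z$ contains exactly one of the packings $T$ considered. The part of $f_i$ missing from $\sum_{T\subseteq Z}\alpha_T$ is therefore nonnegative. Moreover, $f_i(v,\cdot)$ vanishes outside a fraction $M^{-|X_i|}$ of the tuples $v$. By induction, the Cauchy–Schwarz inequality and (3), the missing part has mean at most
$$\eta^{d-|X_i|}\sqrt{M^{-|X_i|}m_i}\ \le\ \eta^d\,2^{-|X_i|}\frac{m_i}{\sqrt{\mu_i}}\ \le\ \eta^d\big(\sqrt{\mu_i}-\sqrt{\mu_{i+1}}\big).$$
Summing over $i$ proves b). □

For every bundle $g$, draw a *table* of $\ell$ uniformly random entries from $[M]^g$. All entries of all tables are independent. For a packing $Z$ and a function $f$ on $[M]^{\cup Z}$, let $G_Z(f)$ be the average of $f$ over the $\ell^{|Z|}$ ways of choosing one entry from each table of $Z$. Its expectation over the tables is $\mathbb Ef$.

Put $\xi=B^{-26}$ and $\kappa=B^2$.

**Lemma 3.3.** *If $f$ is spread, then $|G_Z(f)-\mathbb Ef|\le\xi\,\mathbb Ef$ with probability at least $1-2^{-\kappa}$.*

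*Proof.* We may assume $\mathbb Ef=1$. Let $\nu_g$ be the empirical distribution of the table of $g$ minus the uniform distribution on $[M]^g$. We claim that, for every packing $R$ and every function $F$ on $[M]^{\cup R}$,
$$\Big\|\int F\,d\bigotimes_{g\in R}\nu_g\Big\|_\kappa\le\big(2\sqrt{\kappa/\ell}\big)^{|R|}\max|F|, \tag{4}$$
where the $L_\kappa$-norm is taken over the tables.

Fix $g\in R$ with table entries $V_1,\dots,V_\ell$. Let $H(v)$ be the integral of $F(v,\cdot)$ against the other measures. The integral in (4) equals $\ell^{-1}\sum_j\big(H(V_j)-\mathbb E_vH(v)\big)$, and $H$ is independent of the $V_j$. Symmetrization, Khintchine's inequality and Minkowski's inequality bound its norm by
$$\frac{2\sqrt\kappa}{\ell}\Big\|\sum_jH(V_j)^2\Big\|_{\kappa/2}^{1/2}\le2\sqrt{\kappa/\ell}\ \max_v\|H(v)\|_\kappa .$$
Thus (4) follows by induction on $|R|$.

Now expand the product of the empirical distributions. This writes $G_Z(f)-1$ as a sum of integrals of the form (4), one for each nonempty $R\subseteq Z$. The integrand is $\mathbb E[f\mid\omega_{\cup R}]$, which is at most $L^{3|R|}$. Since $2NL^3\sqrt{\kappa/\ell}\le\xi/4$, we obtain
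$$\|G_Z(f)-1\|_\kappa\le\sum_{j\ge1}(\xi/4)^j\le\xi/2.$$
Markov's inequality completes the proof. □

Together, the two lemmas represent $G_Z(\alpha)$ by nonnegative contributions of small packings. These contributions do not depend on $Z$.

**Lemma 3.4.** *Let $\alpha:[M]^{\Sigma_t}\to[0,1]$. There are numbers $\lambda_T\ge0$, depending on $\alpha$ and the tables and indexed by the packings in $\Sigma_t$ with $|T|<D$, such that every partition $Z$ of $\Sigma_t$ satisfies*
$$\Big|G_Z(\alpha)-\sum_{T\subseteq Z}\lambda_T\Big|\le\xi\sum_{T\subseteq Z}\lambda_T+\varepsilon_Z.$$
*Here $\varepsilon_Z\ge0$ has expectation at most $2B^{-15k}$ over the tables.*

*Proof.* Apply Lemma 3.2 with $d=D$, and put
$$\lambda_T=G_T\big(v\mapsto\mathbb E\,\alpha_T(v,\cdot)\big).$$
For $T\subseteq Z$, the number $G_Z(\alpha_T)$ is the average of $G_{Z\setminus T}(\alpha_T(v,\cdot))$ over the tuples $v$ from the tables of $T$. These tuples are independent of the tables of $Z\setminus T$.

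By Lemma 3.3, each term has relative error at most $\xi$ with respect to $\mathbb E\,\alpha_T(v,\cdot)$, except with probability $2^{-\kappa}$. In the exceptional case its absolute error is at most $1$, because $0\le\alpha_T\le\alpha\le1$.

Let $\varepsilon_Z$ collect these exceptional errors and the value of $G_Z$ on the remainder in Lemma 3.2 b). Its expectation is at most
$$N^D2^{-\kappa}+B^{-\tau D}\le2B^{-15k}.\qquad\square$$

### 3.3. From a Factorization to a Sign Matrix

**Lemma 3.5.** *Suppose that $\rho=\operatorname{rank}_+S\le B^k$. Then there is a real matrix $\varphi$, with rows indexed by the labels $t$ and columns by $z\in[B]^k$, such that $\operatorname{rank}\varphi\le1+\rho N^D$ and*
$$|\varphi(t,z)|\le2,\qquad \varphi(t,z)\,\Delta(t,z)\ge\tfrac14\qquad\text{for all }t,z. \tag{5}$$

*Proof.* Write
$$S_{(t,\omega),x}=\sum_{i=1}^\rho\alpha_{i,t}(\omega)\,\beta_i(x)$$
with nonnegative factors. Scale them so that $\max_{t,\omega}\alpha_{i,t}(\omega)=1$ for each $i$. Then $\beta_i\le B^{55}$ by (2).

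*Step 1: Partitions.* Fix $t$, $z$ and $s\in\{0,\,2B^{12},\,B^{25}\}$. With $\Delta=\Delta(t,z)$, put
$$p=\max(\Delta,0)+s,\qquad q=\max(-\Delta,0)+s,\qquad \sigma_j=2\sum_{h:\,z_h>j}t_h.$$
Let $\mathcal Z_{t,z,s}$ be the uniform distribution on the partitions of $\Sigma_t$ with the following numbers of bundles.

| Type | Number |
|---|---|
| $(h,z_h)$-links | $2t_h$ |
| other links | $0$ |
| $j$-triples | $r+\sigma_j$ |
| $j$-pairs, $j\ge2$ | $r-\sigma_{j-1}$ |
| $1$-pairs | $r-p$ |
| single sinks | $p$ |
| single sources | $q$ |

Such partitions exist. The counts use all sinks. The links use $\sigma_{j-1}-\sigma_j$ sources of size $j$, so all sources of size $j\ge2$ are used as well. If sinks of class $h$ are given size $z_h$, all listed pairs, triples and links are balanced. Hence exactly $p-\Delta=q$ sources of size $1$ remain.

Let $T$ be a packing in $\Sigma_t$ with $|T|<D$. Suppose that it has $a$ single sinks and $a'$ single sources. We say that $T$ *fits* $z$ if all its $(h,j)$-links have $j=z_h$.

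To compute $\Pr[T\subseteq Z]$, expose the bundles of $T$ one at a time. By symmetry, each conditional probability is the remaining count of the current type, divided by the number of bundles of that type in $\Sigma_t$ that avoid the previous bundles. The denominators depend only on $t$ and $T$. For pairs and triples, the numerators differ from $r$ by at most $3B^{25}$. For links, they depend only on $t$ and $T$ whenever $T$ fits $z$. Since $D\le B$, it follows that
$$\Pr_{Z\sim\mathcal Z_{t,z,s}}[T\subseteq Z]=(1\pm6\xi)\;w_t(T)\,\mathbf 1[T\text{ fits }z]\,(p)_a(q)_{a'}. \tag{6}$$
Here $w_t(T)\ge0$ depends on neither $z$ nor $s$, and $1\pm6\xi$ denotes a factor in $[1-6\xi,1+6\xi]$.

*Step 2: Fixing the tables.* Apply Lemma 3.4 to every $\alpha_{i,t}$, obtaining $\lambda_T^{i,t}$ and $\varepsilon_Z^{i,t}$. There are at most $B^{12k}$ quadruples $(i,t,z,s)$. By Markov's inequality,
$$\sum_{i,t,z,s}\mathbb E_{Z\sim\mathcal Z_{t,z,s}}\,\varepsilon^{i,t}_Z\le8B^{-3k} \tag{7}$$
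holds with probability at least $3/4$. The probability that some token occurs in two table entries is at most $|\Sigma|(N\ell)^2/M\le1/2$. We can therefore fix tables that satisfy (7) and repeat no token.

For each $z\in[B]^k$, define a vertex $x^z$ of $\mathcal F$ as follows. In every table entry of a pair, a triple or an $(h,z_h)$-link, join each source token to the sink token by as many used paths as the source's size. Join every other token to the opposite dummy, using as many paths as its size, or $z_h$ paths if it has class $h$.

Let $Z$ be in the support of $\mathcal Z_{t,z,s}$, and let $\omega$ consist of one entry from each table of $Z$. In $x^z$, the only used paths leaving the selected tokens are those of the singles. Thus $\operatorname{cut}_{t,\omega}(x^z)=p+q$. Averaging the factorization over these $\omega$ gives
$$p+q-\tfrac12=\sum_i\beta_i(x^z)\,G_Z(\alpha_{i,t}). \tag{8}$$

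*Step 3: The linear terms.* Define
$$\Lambda_{aa'}(t,z)=\sum_i\sum_T\big(\lambda^{i,t}_T\,w_t(T)\big)\cdot\big(\beta_i(x^z)\,\mathbf 1[T\text{ fits }z]\big).$$
The inner sum runs over the packings in $\Sigma$ with fewer than $D$ bundles, $a$ single sinks and $a'$ single sources. The first factor is taken to be zero if $T$ does not lie in $\Sigma_t$. Each $\Lambda_{aa'}$ is a nonnegative matrix of rank at most $\rho N^D$, and it does not depend on $s$.

Fix $t,z$, and put $\Pi=\sum_{a,a'}\Lambda_{aa'}(p)_a(q)_{a'}$. Average (8) over $Z$, and use Lemma 3.4, (6) and (7). This gives
$$\big|\Pi-(p+q-\tfrac12)\big|\le8\xi\Pi+8B^{55-3k}.$$
As $p+q\le3B^{25}$, we get $\Pi\le4B^{25}$. The right-hand side is therefore at most $1/16$.

For $s=B^{25}$ and $a+a'<D$, we have $(p)_a(q)_{a'}\ge(B^{25}/2)^{a+a'}$. For the two smaller values of $s$, we have $p,q\le3B^{12}$. All coefficients are nonnegative, so for these two values the terms with $a+a'\ge2$ contribute at most
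$$(6B^{-13})^2\cdot4B^{25}\le\tfrac1{16}.$$
Consequently,
$$\big|\Lambda_{00}+\Lambda_{10}\,p+\Lambda_{01}\,q-(p+q-\tfrac12)\big|\le\tfrac18\qquad\text{for }s\in\{0,2B^{12}\}. \tag{9}$$
Comparing the two cases of (9) yields
$$|\Lambda_{10}+\Lambda_{01}-2|\le\frac1{8B^{12}}. \tag{10}$$

Set $\varphi(t,z)=1-\Lambda_{10}(t,z)$. This matrix satisfies the rank bound, and (10) gives $|\varphi|\le2$.

Finally, use (9) with $s=0$ and $\Lambda_{00}\ge0$. If $\Delta>0$, then $(p,q)=(\Delta,0)$, and $\varphi\Delta\ge3/8$. If $\Delta<0$, we similarly obtain $(1-\Lambda_{01})|\Delta|\ge3/8$. Together with (10) and $|\Delta|\le B^{12}$, this gives
$$\varphi\Delta=(\Lambda_{10}-1)|\Delta|\ge\tfrac38-\tfrac18=\tfrac14.\qquad\square$$

### 3.4. The Rank of the Sign Matrix

The matrix $\Delta$ itself has rank at most $k+1$ and the required signs. What forces large rank in (5) is that $\varphi$ must be bounded and yet jump between $\Delta=-1$ and $\Delta=1$.

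Write $e(\theta)=\exp(2\pi i\theta)$. We use the large sieve inequality [16]: if $\theta_1,\dots,\theta_R$ have pairwise distances at least $\epsilon$ modulo $1$, then the matrix $\big(e(u\theta_j)\big)_{u\in[V],\,j\in[R]}$ has squared spectral norm at most $V+1/\epsilon$.

**Lemma 3.6.** *Every matrix $\varphi$ satisfying (5) has rank at least $(B/2)^kB^{-27}$.*

*Proof.* Let $R=\operatorname{rank}\varphi$. Let $t'=(t_1,\dots,t_k)\in[B^9]^k$ and $z\in[B]^k$ be uniformly distributed and independent. For $d\in\mathbb Z$, put
$$F(d)=\sum_{t_0}\mathbb E_{t',z}\Big[\varphi\big((t_0,t'),z\big)\,\mathbf 1[t'\cdot z-t_0=d]\Big].$$
If $|d|\le B^3$, exactly one admissible $t_0$ contributes for each $(t',z)$. In this range, (5) gives $(2d+1)F(d)\ge1/4$.

Let $Y$ be a sum of $k$ independent uniform elements of $\{0,\dots,B^2-1\}$. Since $0\le Y<B^3$,
$$\mathbb E\big[F(Y)-F(-1-Y)\big]\ge\frac1{4B^3}. \tag{11}$$
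By Fourier inversion, the left-hand side equals $\int_{-1/2}^{1/2}\hat F(\theta)K(\theta)\,d\theta$, where
$$\hat F(\theta)=\sum_{t_0}e(-\theta t_0)\,\mathbb E_{t',z}\Big[\varphi\big((t_0,t'),z\big)\,e(\theta\,t'\cdot z)\Big],\qquad K(\theta)=\mathbb E\big[e(-\theta Y)-e(\theta(Y+1))\big].$$
We always have $|\hat F|\le10B^{11}$ and $|K|\le2$. We split the integral into three ranges.

*a) $|\theta|<B^{-9}$.* Here $|K(\theta)|\le4\pi|\theta|B^3$, so the contribution is at most $40\pi B^{-4}$.

*b) $|\theta|>B^{-1}$.* Summing a geometric series gives $|\mathbb E\,e(\theta Y)|\le(2|\theta|B^2)^{-k}\le B^{-k}$. The contribution is at most $20B^{11-k}$.

*c) $B^{-9}\le|\theta|\le B^{-1}$.* The points $\theta,2\theta,\dots,B\theta$ have pairwise distances at least $|\theta|$ modulo $1$. By the large sieve inequality, the matrix $\big(e(\theta uj)\big)_{u\in[B^9],\,j\in[B]}$ has squared norm at most $2B^9$. Its $k$-th tensor power $\big(e(\theta\,t'\cdot z)\big)$ thus has norm at most $(2B^9)^{k/2}$.

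For fixed $t_0$, the corresponding submatrix of $\varphi$ has $B^{10k}$ entries and Frobenius norm at most $2B^{5k}$. Its trace norm is at most $2\sqrt R\,B^{5k}$. Duality of the trace norm and the spectral norm gives
$$|\hat F(\theta)|\le10B^{11}\sqrt R\,(2/B)^{k/2}.$$
The contribution of this range is at most $40B^{10}\sqrt R\,(2/B)^{k/2}$.

Ranges a) and b) together contribute at most $1/(8B^3)$. Hence (11) implies $\sqrt R\ge(B/2)^{k/2}/(320B^{13})$, which proves the lemma. □

### 3.5. Mixed-Integer Formulations

To handle general integer variables, we use the following result of Cevallos, Weltge and Zenklusen [5, Theorem 4]. Let $C$ be a bounded convex set with a formulation of type $(m,0,k_2)$, and let $0<\delta\le1$. Then there is a *$\delta$-approximation* of $C$ that is an affine image of a polyhedron with at most
$$m\,(1+k_2/\delta)^{O(k_2)} \tag{12}$$
facets. Here a $\delta$-approximation is a convex set $C'\supseteq C$ such that every linear function $f$ satisfies
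$$\inf_{C'}f\ \ge\ \inf_Cf-\delta\,\big(\sup_Cf-\inf_Cf\big).$$

*Proof of Theorem 3.1.* We use the instance of Section 3.1, so $c_\gamma=55\tau$. We first show that
$$\operatorname{rank}_+S\ge B^{(1-\gamma)k}. \tag{13}$$
This is clear if $\operatorname{rank}_+S>B^k$. Otherwise, Lemmas 3.5 and 3.6 give
$$1+N^D\operatorname{rank}_+S\ge(B/2)^kB^{-27}.$$
Each of $N^D$, $2^k$ and $B^{28}$ is at most $B^{\gamma k/3}$, and (13) follows.

Now consider a formulation of $\mathcal P_{\rm EL}$ of type $(m,k_1,k_2)$. Taking $c_0\ge1$, we may assume $k_2\le k$. Add the equations defining $\mathcal F$, and fix the binary variables in each of the $2^{k_1}$ ways. This gives convex sets $C_y\subseteq\mathcal F$ with formulations of type $(m,0,k_2)$. Every vertex of $\mathcal F$ lies in one of them, because it is an extreme point of $\mathcal P_{\rm EL}$.

Apply (12) with $\delta=B^{-56}$ to each nonempty $C_y$. If $k_2=0$, use $C_y$ itself. By (2), all inequalities $\operatorname{cut}_{t,\omega}\ge1/2$ are valid for the approximation. By Farkas' lemma, their slacks are nonnegative combinations of the constant $1$ and the facet slacks of the polyhedron in (12).

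The columns of $S$ that lie in $C_y$ therefore form a matrix of nonnegative rank at most $(m+1)B^{c_0k_2}$, for an absolute constant $c_0$. Summing over $y$ and using (13) completes the proof. □

## 4. Consequences for Compact Formulations

We now express the bound in terms of the number $n$ of nodes.

**Corollary 4.1.** *There are constants $k_0$ and $c_1>0$ such that, whenever $k_0\le k\le n^{c_1}$, there is an equal-load instance with $n$ nodes and $k$ classes for which every formulation of type $(m,k_1,k_2)$ satisfies*
$$\log_2(m+1)+k_1+c_0k_2\log_2n\ \ge\ c_1k\log_2n.$$
*For these instances, the following statements hold.*

*a) The smallest linear formulation has size $n^{\Theta(k)}$. In particular, no bound $f(k)\,n^{O(1)}$ is possible.*

*b) For $k=\lfloor\log n/\log\log n\rfloor$, the reformulation (1) is solvable in polynomial time by a Lenstra-type algorithm. Every linear formulation has size $n^{\Omega(\log n/\log\log n)}$.*

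*c) Let $k=k(n)\to\infty$, and consider formulations of size polynomial in $n$. Then $\Theta(k)$ general integer variables are necessary and sufficient. If all integer variables must be binary, $\Theta(k\log n)$ are necessary and sufficient.*

*Proof.* Apply Theorem 3.1 with $\gamma=1/2$, $B=\lfloor n^{1/c_\gamma}\rfloor$ and $c_1=1/(4c_\gamma)$. Add isolated nodes if necessary, and take logarithms. The upper bounds follow from Lemma 2.1. For b), note that $k^{O(k)}$ is polynomial in $n$. □

The proof also shows that the elimination bound (12) is optimal for small $\delta$, up to the constant in its exponent.

**Corollary 4.2.** *For all sufficiently large $k$ and all $0<\delta\le k^{-56}$, there is a 0/1 polytope with a formulation of type $(\delta^{-O(1)},0,k)$ such that every linear formulation of any $\delta$-approximation has size $\delta^{-\Omega(k)}$.*

*Proof.* Take the face $\mathcal F$ with $\gamma=1/2$ and $B=\lfloor\delta^{-1/56}\rfloor$. By (2), every $\delta$-approximation satisfies all inequalities $\operatorname{cut}_{t,\omega}\ge1/2$. Farkas' lemma and (13) show that its linear formulations have at least $B^{k/2}-1$ inequalities. □

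## Conclusions

Aggregated integer variables can provide expressive power that compact linear formulations cannot reproduce. This already happens for bipartite $b$-matching with 0/1 variables and resource coefficients $0,\pm1$. For large $k$ and $B\ge k$, enumeration and binary expansion are essentially the best general ways of replacing these variables.

The result concerns worst-case instances, and the polynomial bounding their size has a large degree. It makes no claim about the specific runway model of [2]. Two questions remain open here: whether $c_0$ can be taken close to $1$, and whether the bound extends to semidefinite formulations.

## References

[1] J. Bader, R. Hildebrand, R. Weismantel, R. Zenklusen, Mixed integer reformulations of integer programs and the affine TU-dimension of a matrix, Mathematical Programming 169 (2018) 565–584.

[2] L. Hupp, M. Kapolke, F. Liers, A. Martin, R. Weismantel, Mixed-integer reformulations of resource-constrained two-stage assignment problems, preprint (2020).

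[3] E. Balas, Disjunctive programming: Properties of the convex hull of feasible points, Discrete Applied Mathematics 89 (1998) 3–44.

[4] H. W. Lenstra, Jr., Integer programming with a fixed number of variables, Mathematics of Operations Research 8 (1983) 538–548.

[5] A. Cevallos, S. Weltge, R. Zenklusen, Lifting linear extension complexity bounds to the mixed-integer setting, in: Proceedings of SODA, 2018. Theorem numbering as in arXiv:1712.02176.

[6] R. Hildebrand, T. Oertel, R. Weismantel, Note on the complexity of the mixed-integer hull of a polyhedron, Operations Research Letters 43 (2015) 279–282.

[7] R. Hildebrand, R. Weismantel, R. Zenklusen, Extension complexity lower bounds for mixed-integer extended formulations, in: Proceedings of SODA, 2017. arXiv:1611.00707.

[8] J. Schade, M. Sinha, S. Weltge, Lower bounds on the complexity of mixed-integer programs for stable set and knapsack, arXiv:2308.16711.

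[9] J. Gajarský, P. Hliněný, H. R. Tiwary, Parameterized extension complexity of independent set and related problems, arXiv:1511.08841.

[10] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, Journal of Computer and System Sciences 43 (1991) 441–466.

[11] T. Rothvoß, The matching polytope has exponential extension complexity, Journal of the ACM 64 (2017), Article 41.

[12] M. Göös, S. Lovett, R. Meka, T. Watson, D. Zuckerman, Rectangles are nonnegative juntas, SIAM Journal on Computing 45 (2016) 1835–1869.

[13] P. K. Kothari, R. Meka, P. Raghavendra, Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs, in: Proceedings of STOC, 2017.

[14] R. Alweiss, S. Lovett, K. Wu, J. Zhang, Improved bounds for the sunflower lemma, Annals of Mathematics 194 (2021) 795–815.

[15] H. Hatami, K. Hosseini, S. Lovett, Sign rank vs discrepancy, in: Proceedings of the Computational Complexity Conference, 2020.

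[16] H. L. Montgomery, R. C. Vaughan, The large sieve, Mathematika 20 (1973) 119–134.
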